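# When Can a Bandit Respect a Priority Ranking? A Trichotomy for Ranked Prioritization in Combinatorial Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservation planners want ranger patrols to benefit endangered species more than common ones, even while the effect of each patrol is still being learned. Xu, Biswas, Fang and Tambe (2022) formalized this goal as ranked prioritization. They set aside the discontinuous Kendall tau measure and optimized a linear surrogate, which does not guarantee the ranking. We determine when the ranking itself can be guaranteed. (1) We classify all matrices of species densities. If $V$ of the $T$ rounds may be misranked, the minimax regret is $\tilde\Theta(\sqrt T)$, $\tilde\Theta(\sqrt T+T/(V+1))$ or $\Theta(T)$. Learning without any misranked round is possible exactly when the sets of locations that can support the ranking form an antimatroid. (2) We obtain these rates from one algorithm and a lower bound that holds on every instance. Neither needs a strictly feasible action or a known margin. (3) We show that any trade-off between reward and Kendall tau can be learned with regret $\tilde O(\sqrt T)$, for almost every density matrix with at least as many locations as groups.

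## 1 Introduction

A patrol that removes a snare protects every animal nearby. Species are spread differently across a park, so the choice of where to patrol also decides which species benefit. Managers can often rank species by vulnerability even when they cannot defend numerical weights.

Xu et al. [2022] brought such rankings into combinatorial bandits. In their definition, an allocation is perfectly prioritized if the expected benefits of the groups are ordered by priority. The natural measure of partial success, Kendall tau, is discontinuous. They therefore replaced it by a sum of pairwise differences, which reduces to a fixed weight on each location.

Fixed weights do not enforce an order. Suppose elephants live at one location and wild pigs at another, and patrols succeed there with probabilities $1/4$ and $1/2$. Patrolling both locations favors the pigs. Patrolling only the first earns $1/4$. The best ranked plan always patrols the first location, patrols the second with probability $1/2$, and earns $1/2$. This probability depends on the unknown rewards, and any overshoot breaks the ranking.

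We ask *for which parks a learner can respect the ranking, and at what cost in reward*. Existing methods for hard constraints start from a known action with a safety margin, or from a known fair action that explores everything, or they pay for the inverse of an unknown margin (Section 7). Here the margin can be arbitrarily small, and the only plan known to be ranked may be to stay at home. We make three contributions.

1. We prove a trichotomy (Theorem 3). Call a set of locations *feasible* if some ranked outcome is positive exactly on that set. For every density matrix and every budget, the feasible sets determine the optimal trade-off between regret and the number $V$ of misranked rounds.

   | Class | Condition | Minimax regret |
   |---|---|---|
   | I | Each feasible set can be built one location at a time | $\tilde\Theta(\sqrt T)$, even with $V=0$ |
   | II | Not class I, but no feasible set forces an exact linear relation among its rewards | $\tilde\Theta(\sqrt T+T/(V+1))$ |
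   | III | Some feasible set forces such a relation | $\Theta(T)$ |

2. We give an algorithm, RampCUCB, whose regret is controlled by the cost of a deterministic ramp-up schedule (Theorem 1). Every policy must pay a corresponding cost on every instance (Theorem 2). The factors relating the two bounds are polynomial in the problem size and $\log T$, and do not depend on the densities.

3. We show that discontinuity is typically no obstacle to learning. Kendall tau, and every other score of the induced order, can be optimized jointly with reward at rate $\tilde O(\sqrt T)$ (Theorem 4).

## 2 Problem formulation

There are $N$ locations and $G\ge2$ groups, numbered from most to least vulnerable. A known fraction $d_{gi}$ of group $g$ lives at location $i$. The rows of $D=(d_{gi})$ sum to one, and we assume they are not all equal.

An action leaves each location unpatrolled or assigns it one of the effort levels $0<\psi_1<\dots<\psi_J\le B$, with total effort at most $B$. Each pair $a=(i,j)$ is an *arm*, so there are $K=NJ$ arms. An *instance* is an unknown vector $\mu\in[0,1]^K$. Each pulled arm returns an observed, independent Bernoulli reward with mean $\mu_a$. Unpatrolled locations return nothing.

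In each round the planner chooses a lottery over actions. Its vector of marginals $p$ is the *plan*. The set $P$ of plans is convex and is closed under decreasing coordinates toward zero. Section 5 shows that lotteries are necessary.

We write $|\cdot|$ for the $\ell_1$ norm, and $\vee$ and $\circ$ for the coordinatewise maximum and product. Inequalities between vectors are coordinatewise.

### 2.1 Measuring ranked prioritization

The *outcome* of plan $p$ is the vector $x(p,\mu)\in\mathbb R^N_+$ with
$$x_i(p,\mu)=\sum_j p_{ij}\mu_{ij}.$$
The plan earns reward $\mu\cdot p=|x|$. As in Xu et al. [2022], the benefit of group $g$ is $(Dx)_g$. Let $A$ have rows $A_g=d_g-d_{g+1}$ for $g<G$, and put
$$C=\{x\ge0: Ax\ge0\}.$$
A plan is *ranked for $\mu$* if $x(p,\mu)\in C$, and *misranked* otherwise. We allow no tolerance.

For $S\subseteq[N]$, let $C_S$ be the set of points of $C$ that vanish outside $S$. We call $S$

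- *feasible* if it is the support of some $x\in C$;
- *solid* if $C_S$ has nonempty interior in $\mathbb R^S$;
- *buildable* if it can be ordered so that every prefix is feasible.

The empty set has all three properties. Each property is preserved by unions: add points for the first two, and concatenate orders for the third. Solid sets are feasible, and buildable sets are solid (Lemma 2 in Appendix A.4).

The ranking is in **class I** if every feasible set is buildable. This says that the feasible sets form an *antimatroid* [Korte et al., 1991]. It is in **class III** if some feasible set is not solid, and in **class II** otherwise.

### 2.2 Objective with prioritization and reward

Let $\mathrm{OPT}(\mu)$ be the largest reward of a ranked plan, and let
$$\mathrm{Regret}_T(\mu)=\mathbb E\sum_{t=1}^T\big(\mathrm{OPT}(\mu)-\mu\cdot p_t\big)_+ .$$
The positive part denies credit for reward gained by breaking the ranking.

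A policy is *$(V,\delta)$-compliant* if, on every instance, with probability at least $1-\delta$, at most $V$ of its plans are misranked. Let $R^*(T,V,\delta)$ be the infimum of $\sup_\mu\mathrm{Regret}_T(\mu)$ over such policies.

Asymptotic notation, and the positive constants $c,c'$, may depend on $D$ and $J$ but not on $T$, $V$ or $\mu$. A tilde hides powers of $\log T$.

## 3 Approach

Suppose the planner has guessed the instance correctly. It still cannot play the optimal plan at once, because it must remain compliant if the guess is wrong. It has to increase effort gradually, with each step justified by the data gathered so far. We first describe this process without randomness.

### 3.1 Ramp-up schedules

We measure the distance between Bernoulli means by
$$\Delta(q,q')=|\arcsin\sqrt q-\arcsin\sqrt{q'}|\le\pi/2 .$$
Both $|q-q'|$ and $|\sqrt q-\sqrt{q'}|$ are at most $\Delta(q,q')$. Moreover,
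$$\sqrt{qq'}+\sqrt{(1-q)(1-q')}=\cos\Delta(q,q').\tag{1}$$
For a vector $n\ge0$ of sample sizes, the instances that are hard to tell from $\mu$ form the box
$$\mathrm{Box}(\mu,n)=\{\nu\in[0,1]^K:\ n_a\,\Delta(\mu_a,\nu_a)^2\le1\text{ for all }a\}.$$

**Definition.** A *schedule* for $\mu$ with head start $v\ge0$ is a continuous map $n:[0,T]\to\mathbb R_+^K$ such that, for every $s$,
$$n(s)\in sP\qquad\text{and}\qquad x(n(s),\nu)\in C\ \text{ for all }\nu\in\mathrm{Box}(\mu,\,v\vee n(s)).$$
Its *cost* is $\max_s\,[\,s\,\mathrm{OPT}(\mu)-\mu\cdot n(s)\,]$. Let $\Phi(\mu,v)$ be the infimum of the costs.

Thus $s$ rounds of the plan $n(s)/s$, together with $v$ free samples of each arm, give enough data to certify that same plan. The zero map is always a schedule, and $\Phi$ is nonincreasing in $v$.

### 3.2 Trading off prioritization and learning

RampCUCB spends its $V$ misranked rounds on a head start. It then picks an optimistic instance and follows a schedule for it as far as the data allow. Set
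$$\ell=40\ln(3KT^2),\qquad v=\lfloor V/K\rfloor/\ell,\qquad w_t=\mathbf 1+\sum_{u<t}p_u .$$
Let $\hat\mu_t$ be the vector of empirical means before round $t$, with value zero for unpulled arms. The confidence set is $M_t=\mathrm{Box}(\hat\mu_t,4w_t/\ell)$.

**Algorithm 1: RampCUCB.** *Input:* horizon $T$, allowance $V\le T$, cost bound $r>0$.

1. Pull each arm alone $\lfloor V/K\rfloor$ times.
2. In each remaining round $t$:
   1. Among the $\nu\in M_t$ with $\Phi(\nu,v)<r$, choose $\tilde\mu$ whose $\mathrm{OPT}$ is within $1/T$ of the supremum. If there is no such $\nu$, play $p_t=0$ and go to the next round.
   2. Take a schedule $n$ for $\tilde\mu$ with head start $v$ and cost below $r$.
   3. If $n(T)\le w_t/\ell$, set $s_t=T$. Otherwise choose $s_t$ with $\max_a \ell\, n_a(s_t)/w_{t,a}=1$.
   4. Play $p_t=n(s_t)/s_t$.

A suitable $s_t>0$ exists by continuity, since $n(0)=0$.

For the rates in Theorem 3, $r$ is chosen to exceed $\Phi$ on every instance. Since $\mathrm{OPT}$ is nondecreasing in $\mu$, we may then take $\tilde\mu$ to be the vector of upper confidence bounds. With the explicit schedules of Appendix A.4, a round needs one linear program over $P$, one decomposition into extreme rays of $C$, and one scalar root search.

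## 4 Regret analysis

### 4.1 Convergence of estimates

**Lemma 1.** *With probability at least $1-1/T$, we have $\mu\in M_t$ for all $t$. On this event, $\mu\in\mathrm{Box}(\tilde\mu,w_t/\ell)$ for every $t$ and every $\tilde\mu\in M_t$.*

*Proof sketch.* The relative entropy of two Bernoulli laws is at least $\Delta^2$, and actual pull counts keep up with planned ones. See Appendix A.1.

### 4.2 The cost of respecting the ranking

Let $\Lambda=1+2K\ell\ln(T+1)$ and $H=1024K^4G^3$.

**Theorem 1.** *RampCUCB is $(V,1/T)$-compliant. On every instance with $\Phi(\mu,\lfloor V/K\rfloor/\ell)<r$,*
$$\mathrm{Regret}_T(\mu)\le\Lambda r+\sqrt{\Lambda NT}+N(V+2).$$

*Proof sketch.* Stopping at $s_t$ loses at most $r/s_t$. The arm that forces the stop gains a fraction $1/(\ell s_t)$ of its count, so $\sum_t1/s_t\le\Lambda$. See Appendix A.2.

**Theorem 2.** *Let $\delta\le1/(8KG)$ and $V\le T/(2G)$. For every $(V,\delta)$-compliant policy and every instance $\mu$,*
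$$\mathrm{Regret}_T(\mu)\ge\Phi(\mu,HV)/H .$$

*Proof sketch.* Until some arm exceeds a sampling threshold, almost all plans must be ranked throughout the corresponding box. We repeatedly double the threshold of an arm that is likely to exceed it first. The expected sums of plans at these stopping times trace out a schedule. See Appendix A.3.

Theorem 2 applies even to a policy designed for $\mu$. Up to the stated rescalings and additive terms, the two theorems show that learning over any set of instances costs as much as confirming a correct guess of its hardest member.

### 4.3 Achieving no regret: the trichotomy

**Theorem 3.** *Let $1/T\le\delta\le1/(8KG)$, and let $V$ be an integer with $0\le V\le T/(2G)$. For every density matrix, every set of effort levels and every budget,*
$$R^*(T,V,\delta)=\begin{cases}\tilde\Theta(\sqrt T)&\text{in class I},\\[2pt] \tilde\Theta\big(\sqrt T+T/(V+1)\big)&\text{in class II},\\[2pt] \Theta(T)&\text{in class III}.\end{cases}$$
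*The rates are the same if rewards are known to be nondecreasing and Lipschitz across the levels $\psi_1,\dots,\psi_J$.*

In particular, sublinear regret with $V=0$ is possible if and only if the feasible sets form an antimatroid.

*Proof sketch.* In class I, a schedule can open locations one at a time, because slack at the open locations absorbs the uncertainty about the next. In class II, some locations must be opened together, and any of them might contain no snares. Confirming rewards of size $\varepsilon$ then takes about $1/\varepsilon$ rounds that may be misranked. In class III, a constant share of the reward depends on an exact equality, which no finite sample certifies. See Appendices A.4 and A.5.

## 5 Examples

**Class I.** Every park with two groups is in class I. A feasible set either contains a location with $d_{1i}>d_{2i}$, which can be opened first, or has $d_{1i}=d_{2i}$ throughout. Every park whose groups occupy disjoint habitats is also in class I, since locations can be opened in order of priority.

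**Classes II and III.** Consider
$$D_{\rm II}=\frac16\begin{pmatrix}4&1&1\\2&2&2\\3&0&3\end{pmatrix},\qquad D_{\rm III}=\frac12\begin{pmatrix}2&0\\0&2\\1&1\end{pmatrix}.$$
For $D_{\rm II}$, the ranking requires $2x_1\ge x_2+x_3$ and $2x_2\ge x_1+x_3$. The nonempty feasible sets are $\{1,2\}$ and $\{1,2,3\}$. Both are solid and neither is buildable. For $D_{\rm III}$, the ranking forces $x_1=x_2$.

**Lotteries are necessary.** Let $D$ be the $2\times2$ identity, with $J=1$ and enough budget for both locations. On $\mu=(1/2,1/2)$, every pure action other than patrolling both loses at least $1/2$. On $\nu=(1/2-1/T,1/2)$, patrolling both is misranked. The laws of the two histories differ by $o(1)$ in total variation. So a policy restricted to pure actions has linear regret or linearly many misranked rounds in expectation, although this park is in class I.

## 6 Generalizability to other settings

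**Kendall tau and other ordinal scores.** For an ordering $\sigma$ of the groups, let $C_\sigma$ be the cone of outcomes whose benefits are nonincreasing along $\sigma$. For $\lambda\in[0,1]$ and any score $\varphi$ from orderings to $[-1,1]$, define
$$F(p,\mu)=\lambda\,\mu\cdot p+(1-\lambda)\max\{\varphi(\sigma):x(p,\mu)\in C_\sigma\}.$$
When $\varphi$ is Kendall tau against the priority ranking, this is the objective of Xu et al. [2022] with Kendall tau in place of their surrogate. The maximum counts tied pairs as concordant, in line with the weak inequalities that define perfect prioritization. The *$F$-regret* is $\mathbb E\sum_t[\max_pF(p,\mu)-F(p_t,\mu)]$.

**Theorem 4.**

(a) *If no ordering of the groups is in class III, then for every $\lambda$ and $\varphi$ the minimax $F$-regret is $\tilde O(\sqrt T)$.*

(b) *If $N\ge G$, the hypothesis of (a) holds for Lebesgue-almost every density matrix.*

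(c) *For Kendall tau and $0<\lambda\le1/(NG^2)$, the minimax $F$-regret is $\Omega(\sqrt T)$. It is $\Omega(T)$ if the priority ranking is in class III.*

The proof is in Appendix A.6.

**Other fairness requirements.** The proofs of Theorems 1–3 apply to any cone $\{x\ge0:Ax\ge0\}$, with $G-1$ the number of rows of $A$. The only proviso is that the $\Omega(\sqrt T)$ bound needs an extreme ray that is not a coordinate axis. This covers weighted rankings and partial orders. It also separates three common requirements when each group has its own location:

- Priority, $x_1\ge\dots\ge x_N$, is in class I.
- The four-fifths rule, $x_i\ge0.8\,x_{i'}$ for all $i,i'$, is in class II.
- Exact parity is in class III.

## 7 Related work

**Multi-armed bandits.** The combinatorial framework of Chen et al. [2016] assumes a monotone objective with bounded smoothness. Ordinal scores have neither property. Xu et al. [2021] introduced the patrol model on which Xu et al. [2022] build. Agrawal and Devanur [2014] allow convex constraints on the average outcome, with cumulative violation of order $\sqrt T$. Such a guarantee permits every round to be slightly misranked.

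**Hard constraints.** Amani et al. [2019] and Pacchiano et al. [2021] enforce unknown constraints in every round, starting from a known safe action. Genalti et al. [2025] obtain the rate $\sqrt T/\rho$ for Slater margin $\rho$. Zuo and Stradi [2026] establish the tight rate $\sqrt T/\rho+1/(d\rho)$ when the known policy has margin $d$. Stradi et al. [2025] dispense with the known policy, at a violation cost polynomial in $1/\rho$. The last three works allow adversarial losses, which we do not. Their bounds diverge as the margins vanish, so they give no uniform guarantee for rankings.

Two of our ideas have predecessors in this literature. Hutchinson et al. [2024] scale an optimistic action back along a ray until it is certified. RampCUCB retreats along a curved schedule instead, because scaling a plan does not change its ranking. The view that safe learning is limited to a reachable region appears in Sui et al. [2015].

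**Prioritization and fairness in bandits.** Joseph et al. [2016] require each round's lottery to be fair with high probability, as we do, but they order selection probabilities by merit. The closest work on expected benefits concerns online fair division. Procaccia et al. [2024] obtain regret $\tilde O(T^{2/3})$ under envy-freeness or proportionality. Schiffer and Zhang [2025] improve this to $\tilde O(\sqrt T)$ for proportionality with normalized values. There the uniform allocation is always fair and explores every arm, so the obstruction behind class II does not arise. We know of no earlier classification of the trade-off in Theorem 3.

## 8 Conclusion

Whether a priority ranking can be respected while learning depends only on where the groups live, and can be checked before the first patrol. For almost every park with at least as many locations as groups, $\sqrt T$ exceptional rounds suffice for the optimal regret rate. When the feasible sets form an antimatroid, no exceptional round is needed.

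Our guarantees concern expected benefits, with known densities and stationary rewards. The constants in Theorem 3 can be large for nearly degenerate densities, in which case Theorems 1 and 2 are more informative. We have not optimized the factors $\Lambda$ and $H$.

## Appendix A: Full proofs

### A.1 Convergence of estimates (Lemma 1)

Let $L=\ell/40\ge1$. By Jensen's inequality and (1),
$$\mathrm{kl}(q\|q')\ge-2\ln\cos\Delta(q,q')\ge\Delta(q,q')^2 .$$
Let $\hat q$ be the mean of the first $m$ samples of arm $a$. The Chernoff bound [Hoeffding, 1963] gives $\Pr(m\,\mathrm{kl}(\hat q\|\mu_a)\ge L)\le2e^{-L}$.

Let $Z_t$ indicate a pull of $a$ in round $t$. Given the past, $\mathbb E e^{-Z_t}\le e^{-p_{t,a}/2}$. So $\exp\sum_{u\le t}(p_{u,a}/2-Z_u)$ is a supermartingale, and it reaches $e^L$ with probability at most $e^{-L}$.

The total failure probability is at most $(2KT+K)e^{-L}\le1/T$. Outside these events, if $a$ was pulled $m$ times before round $t$, then $w_{t,a}\le1+2m+2L$. Hence
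$$w_{t,a}\Delta(\hat\mu_{t,a},\mu_a)^2\le2L+(1+2L)\pi^2/4\le10L=\ell/4 .$$
This proves the first claim. The second follows from the triangle inequality for $\Delta$. ∎

### A.2 Regret bound (Theorem 1)

Work on the event of Lemma 1, and consider a round after the head start. The zero plan is always ranked. Otherwise $v\vee n(s_t)\le w_t/\ell$, so $\mu\in\mathrm{Box}(\tilde\mu,v\vee n(s_t))$ and $p_t$ is ranked for $\mu$. This proves compliance.

If $\Phi(\mu,v)<r$, then $\mu$ is a candidate in step 2.1. Therefore
$$\mathrm{OPT}(\mu)-\mu\cdot p_t\le\frac1T+\mathrm{OPT}(\tilde\mu)-\mu\cdot p_t\le\frac1T+\frac r{s_t}+\sum_ap_{t,a}\sqrt{\frac{\ell}{w_{t,a}}}.\tag{2}$$
The right side is nonnegative, so it also bounds the positive part.

Put $Q_t=\ell\sum_ap_{t,a}/w_{t,a}$. Since $z\le2\ln(1+z)$ on $[0,1]$, telescoping gives
$$\sum_tQ_t\le2K\ell\ln(T+1)=\Lambda-1 .$$
If $s_t<T$, some arm has $p_{t,a}=w_{t,a}/(\ell s_t)$, so $1/s_t\le Q_t$. Thus $\sum_t1/s_t\le\Lambda$. By Cauchy–Schwarz and $|p_t|\le N$, the last terms of (2) sum to at most $\sqrt{\Lambda NT}$.

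The head start costs at most $NV$, the failure event at most $N$, and the terms $1/T$ at most $1$. ∎

### A.3 Lower bound on every instance (Theorem 2)

Let $\gamma=64K^3G^2$. Probabilities refer to the instance $\mu$ unless stated otherwise. For a positive vector $m$ of thresholds, let $\tau(m)$ be the largest $t\le T$ with $\sum_{u<t}p_u\le m$. Call round $t$ *$m$-sound* if $p_t$ is ranked for every $\nu\in\mathrm{Box}(\mu,\gamma m)$.

**Step 1: few rounds are unsound.** We claim that, for every fixed $m$,
$$\Pr\big(\text{more than }GV\text{ rounds }t\le\tau(m)\text{ are not }m\text{-sound}\big)\le\frac1{4K}.\tag{3}$$

For each $g<G$, let $\nu^g$ be the corner of the box whose coordinate $(i,j)$ is minimal if $A_{gi}\ge0$ and maximal otherwise. This corner minimizes $A_g\cdot x(p,\nu)$ over the box for all plans at once. So every unsound round is misranked for some $\nu^g$.

Fix $\nu=\nu^g$ and the policy's private randomness, and write $\Delta_a=\Delta(\mu_a,\nu_a)$. Stop the experiment after $p_{\tau(m)}$ is announced but before it is executed. The executed plans then sum to at most $m$ on every transcript.

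The *affinity* of two discrete laws is the sum of the square roots of the products of their probabilities. By (1), given the past, the affinity of one executed round under $\mu$ and $\nu$ is
$$\mathbb E\prod_{a\text{ pulled}}\cos\Delta_a\ \ge\ 1-\tfrac12\sum_ap_{t,a}\Delta_a^2 .$$
By backward induction on the tree of transcripts, the affinity $\alpha$ of the two stopped laws is at least the smallest product of one-round affinities along a transcript. Hence
$$\alpha\ge1-\tfrac12\sum_am_a\Delta_a^2\ge1-\frac K{2\gamma}.$$
Their total variation distance is at most $\sqrt{1-\alpha^2}\le\sqrt{K/\gamma}=1/(8KG)$. This bound survives averaging over the private randomness.

By compliance on $\nu^g$, the probability under $\mu$ that more than $V$ rounds up to $\tau(m)$ are misranked for $\nu^g$ is at most $\delta+1/(8KG)\le1/(4KG)$. A union bound over $g$ proves (3).

**Step 2: raising the thresholds.** Let all coordinates of $m^0$ equal $2GV$ if $V\ge1$, and $1/(4\gamma)$ if $V=0$. Given $m^b$, stop if $\Pr(\tau(m^b)=T)\ge1/2$. Otherwise some arm $a$ satisfies
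$$\Pr\Big(\sum_{t\le\tau(m^b)}p_{t,a}>m^b_a\Big)\ge\frac1{2K},\tag{4}$$
and we obtain $m^{b+1}$ by doubling this coordinate. Only coordinates below $T$ are doubled, so this deterministic process ends at some stage $b^*$.

Let $W_b$ be the random set of $m^b$-sound rounds up to $\tau(m^b)$. These sets increase with $b$. Define
$$s^b=\mathbb E|W_b|,\qquad n^b=\mathbb E\sum_{t\in W_b}p_t\in s^bP,\qquad (s^{-1},n^{-1})=(0,0).$$
If arm $a$ is doubled at stage $b$, then (3) and (4) give
$$n_a^b\ge\frac{m_a^b-GV}{4K}\ge\frac{m_a^{b+1}}{16K}.$$
Since $n^b$ is nondecreasing in $b$,
$$m^b\le m^0\vee16K\,n^{b-1}\qquad(0\le b\le b^*).\tag{5}$$
The stopping rule and (3) also give $s^{b^*}\ge(T-GV)/4\ge T/8$.

**Step 3: the schedule.** Interpolate linearly between the points $16K\gamma\,(s^b,n^b)$ for $b=-1,\dots,b^*$. If $s^b=s^{b-1}$ then $n^b=n^{b-1}$, so this defines a continuous function $n(s)\in sP$. Its domain contains $[0,T]$.

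On the segment ending at stage $b$, the vector $n(s)$ is a nonnegative mixture of $m^b$-sound plans. So $x(n(s),\nu)\in C$ throughout $\mathrm{Box}(\mu,\gamma m^b)$. By (5), $\gamma m^b\le\gamma m^0\vee n(s)$ on this segment. Thus $n$ is a schedule with head start $\gamma m^0$.

If $V\ge1$, this head start is at most $HV$. If $V=0$, it equals $1/4$, which imposes no restriction on a box because $\Delta\le\pi/2<2$.

Finally, at each vertex,
$$s\,\mathrm{OPT}(\mu)-\mu\cdot n(s)=16K\gamma\ \mathbb E\sum_{t\in W_b}\big(\mathrm{OPT}(\mu)-\mu\cdot p_t\big)\le H\,\mathrm{Regret}_T(\mu).$$
By linearity the same bound holds between vertices. ∎

### A.4 Upper bounds in the trichotomy

**Lemma 2.** *Let $u$ be interior to $C_{S'}$ in $\mathbb R^{S'}$, and let $S=S'\cup\{i\}$ be feasible, with $i\notin S'$. Then $C$ contains a neighborhood of $u$ in $\mathbb R_+^S$. In particular, buildable sets are solid.*

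*Proof.* Scale a point of $C$ with support $S$ to the form $y+e_i$, with $y\in\mathbb R^{S'}$. For $u'\in\mathbb R^{S'}$ near $u$ and small $t\ge0$,
$$u'+te_i=(u'-ty)+t(y+e_i)\in C .$$
The last claim follows by induction from $S'=\emptyset$ and $u=0$. ∎

For $\eta\in(0,\infty]$, call $z\ge0$ *$\eta$-robust* if $\theta\circ z\in C$ for every $\theta\ge0$ that satisfies
$$|\sqrt{\theta_i}-1|\le\min\{\eta,\sqrt{J/z_i}\}\quad\text{whenever }z_i>0 .$$
Any $\theta$ allowed for $z+z'$ is allowed for both $z$ and $z'$. Hence sums of $\eta$-robust vectors are $\eta$-robust. Every allowed $\theta$ satisfies
$$|\theta_iz_i-z_i|\le2\sqrt{Jz_i}+J.\tag{6}$$

Let $\mathcal R$ be the finite set of generators $\xi$ of the extreme rays of $C$, normalized so that $|\xi|=1$.

**Lemma 3.** *In classes I and II there are $\eta>0$ and $c$, with $\eta=\infty$ in class I, such that the following holds. For every $y\in C$ there is a continuous path $z(s)$, $s\ge0$, of $\eta$-robust vectors with*
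$$z(s)\le sy\qquad\text{and}\qquad|sy-z(s)|\le c\big(1+\sqrt{s|y|}\big).$$

*Proof.* It suffices to construct a path $z_\xi$ for each $\xi\in\mathcal R$. For $y=\sum_\xi c_\xi\xi$ with $c_\xi\ge0$, we then use $\sum_\xi z_\xi(c_\xi s)$ and the smallest of the finitely many values of $\eta$. Fix $\xi$, and let $S$ be its support.

*Leaving the origin.* We find $u$ interior to $C_S$ such that, for all large $\kappa$, a path of $\eta$-robust vectors in $\mathbb R^S_+$ joins $0$ to $\kappa u$.

In class II, $S$ is solid, and we take any interior point $u$. For small $\eta$, the whole ray through $u$ is $\eta$-robust.

In class I, we use induction along a building order of $S$, starting from $u=0$. Suppose $u$ works for a prefix $S'$, and let $i$ be the next location. By Lemma 2 there is $\rho>0$ such that $C$ contains all points of $\mathbb R_+^{S'\cup\{i\}}$ within $\ell_\infty$ distance $2\rho$ of $u$. For $0\le t\le\rho$, the allowed perturbations of $\kappa(u+te_i)$ stay in this orthant, and by (6) they have size $O(\sqrt\kappa)$. For large $\kappa$ this is below $\kappa\rho$, so all these points are $\infty$-robust. They extend the path to $\kappa(u+\rho e_i)$, and $u+\rho e_i$ is interior to $C_{S'\cup\{i\}}$.

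*Following the ray.* Let $C_S$ contain the $\ell_\infty$ ball of radius $\rho'$ around $u$ in $\mathbb R^S$. Fix $\kappa$ so large that the initial path exists and
$$\kappa\rho'\ge2\sqrt{J(1+\kappa|u|)}+J .$$
For $t\ge0$, put $q(t)=\max\{1,\sqrt t\}$ and consider $t\xi+q(t)\kappa u$. Its coordinates are at most $q(t)^2(1+\kappa|u|)$. By (6), its allowed perturbations have size at most $q(t)\kappa\rho'$. The second summand stays in $C$ under such a perturbation, so the vector is $\infty$-robust.

*Timing.* The initial path is compact and supported in $S$, so it lies below $c_0\xi$ for some $c_0>0$. Set $z_\xi(s)=0$ for $s\le c_0$, and traverse the initial path during $[c_0,2c_0]$. For $s=c_0+t+c_0q(t)$ with $t\ge0$, set
$$z_\xi(s)=t\xi+q(t)\kappa u .$$
Since $\kappa u\le c_0\xi$, we have $z_\xi(s)\le s\xi$ throughout. The deficit $s-|z_\xi(s)|$ is at most $c_0(2+\sqrt s)$. ∎

**Lemma 4.** *For every $\mu$, we have $\Phi(\mu,0)\le c\sqrt T$ in class I. In class II, $\Phi(\mu,v)\le c(\sqrt T+T/v)$ for all $v>0$.*

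*Proof.* Set $\varepsilon=0$ in class I and $\varepsilon=1/(\eta^2v)$ in class II. Take an optimal plan, with outcome $x^*=\sum_\xi c_\xi\xi$. Remove the arms with $\mu_a<\varepsilon$. This gives a plan $p'$ with outcome $x'\ge(x^*-\varepsilon\mathbf 1)_+$.

Let $\beta$ be the smallest positive coordinate of any $\xi\in\mathcal R$, and put
$$y=\sum_\xi(c_\xi-\varepsilon/\beta)_+\,\xi\in C .$$
If $y_i>0$, some generator with $\xi_i\ge\beta$ had its coefficient reduced by the full $\varepsilon/\beta$, so $y_i\le x_i^*-\varepsilon$. Thus $y\le x'$. Also $|y|\ge\mathrm{OPT}(\mu)-|\mathcal R|\varepsilon/\beta$.

Take the path $z$ of Lemma 3 for $y$, and set
$$n_{ij}(s)=p'_{ij}\,z_i(s)/x'_i,$$
with value zero if $x_i'=0$. Then $n(s)\le sp'$, so $n(s)\in sP$. Moreover $x(n(s),\mu)=z(s)$.

Let $\nu\in\mathrm{Box}(\mu,v\vee n(s))$. The Euclidean triangle inequality gives
$$\Big|\sqrt{x_i(n(s),\nu)}-\sqrt{z_i(s)}\Big|^2\le\sum_jn_{ij}(s)\,\Delta(\mu_{ij},\nu_{ij})^2 .$$
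The right side is at most $J$. In class II it is also at most $\eta^2z_i(s)$, because every retained arm has $\Delta^2\le1/v\le\eta^2\mu_{ij}$. If $z_i(s)=0$, then all $n_{ij}(s)$ vanish. Robustness therefore gives $x(n(s),\nu)\in C$.

So $n$ is a schedule, and its cost is at most $T|\mathcal R|\varepsilon/\beta+c(1+\sqrt{NT})$. ∎

*Proof of the upper bounds in Theorem 3.* In class I, run RampCUCB with allowance $0$. In class II, use the allowance $V'=\min\{V,\lfloor\sqrt T\rfloor\}$ if $V'\ge K$. In both cases take $r$ to be one more than the bound of Lemma 4, and apply Theorem 1. In class II with $V'<K$, and in class III, always play the zero plan. Its regret is at most $NT$, which is within the claimed bounds. ∎

### A.5 Lower bounds in the trichotomy

We use only instances with $\mu_{ij}=\mu_i$ for all $j$, both for regret and for compliance. These are nondecreasing and Lipschitz across effort levels. On them the choice of level is irrelevant and can be simulated by private randomness. So we may assume $J=1$ and
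$$P=\{p\in[0,1]^N:|p|\le k\},\qquad k=\min\{N,\lfloor B/\psi_1\rfloor\}\ge1 .$$
By Theorem 2, it suffices to bound $\sup_\mu\Phi(\mu,v)$ from below for $v=HV$.

**Lemma 5.** *Let $y\in C$ have support $S\ne\emptyset$, and let $\omega$ be a positive weight vector. After rescaling $y$ by a positive factor, there is $\mu\in[0,1/2]^N$ with support $S$ such that $y$ is the outcome of a plan, and $\omega\cdot x(p,\mu)\le\omega\cdot y$ for all $p\in P$. In particular, $\mathrm{OPT}(\mu)\ge|y|$.*

*Proof.* If $|S|\le k$, take $\mu=y$. Otherwise, for $i\in S$ set $\mu_i=\max\{y_i,\theta/\omega_i\}$ and $p_i^*=y_i/\mu_i$, and set both to zero outside $S$. By continuity we can choose $\theta>0$ so that $|p^*|=k$. We have $\omega_i\mu_i\ge\theta$ on $S$, and $p_i^*=1$ whenever this inequality is strict. So for every $p\in P$,
$$\omega\cdot x(p,\mu)\le\theta k+\sum_{i\in S}(\omega_i\mu_i-\theta)p_i^*=\omega\cdot y .$$
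In both cases, finish by scaling $y$ and $\mu$ down together. ∎

**The bound $\Omega(\sqrt T)$ in every class.** The rows of $A$ sum to zero and are not all zero. So $C$ contains $\mathbf 1$ but is not the whole orthant. It therefore has an extreme ray, spanned by some $y$, whose support $S$ has at least two elements.

Let $I$ index the rows of $A$ that are tight at $y$, and let $h=\sum_{g\in I}A_g$. For each $i\in S$ we have $\sum_{g\in I}|A_{gi}|>0$. Otherwise $y\pm te_i\in C$ for small $t$, contradicting extremality.

Apply Lemma 5 with $\omega=\mathbf 1+\zeta h$, where $\zeta>0$ is small enough that $\omega>0$. Take any schedule with head start $v\le HT$, and write $n=n(T)$ and $x=x(n,\mu)$. Since $v\vee n\le HT$ and $0<\mu_i\le1/2$ on $S$, the box allows each $\mu_i$ with $i\in S$ to move by $c/\sqrt T$ in either direction. Hence
$$A_g\cdot x\ge\frac c{\sqrt T}\sum_{i\in S}|A_{gi}|\,n_i\qquad(g\in I).$$
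Summing over $I$ gives $h\cdot x\ge c'|x|/\sqrt T$. Since $h\cdot y=0$,
$$\big(1+\zeta c'/\sqrt T\big)|x|\le\omega\cdot x\le T\,\omega\cdot y=T|y|\le T\,\mathrm{OPT}(\mu).$$
So the cost is at least $T\,\mathrm{OPT}(\mu)-|x|=\Omega(\sqrt T)$.

**A common instance for classes II and III.** Let $S$ be feasible and $S^\circ\subsetneq S$. Apply Lemma 5 to a point of $C$ with support $S$, taking $\omega_i=1$ on $S^\circ$ and $\omega_i=1/2$ elsewhere. Any plan whose outcome is supported in $S^\circ$ then earns at most
$$\omega\cdot y\le\mathrm{OPT}(\mu)-c_1,\qquad c_1=\tfrac12\sum_{i\in S\setminus S^\circ}y_i>0.\tag{7}$$

**Class III.** Take $S$ feasible but not solid, and let $S^\circ$ be its largest solid subset. Given any schedule, let $U\subseteq S$ be the support of $x(n(T),\mu)$. Vary the coordinates of $\mu$ in $U$ within the box, keeping the others fixed. The resulting outcomes fill a full-dimensional box in $\mathbb R^U$, and they all lie in $C$. So $U$ is solid, and $U\subseteq S^\circ$. By (7), $\Phi(\mu,v)\ge c_1T$ for every $v$.

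**Class II.** Take $S$ feasible but not buildable, and let $S^\circ$ be its largest buildable subset. Use the instance $\varepsilon\mu$ with $\varepsilon=1/(2+2v)$. Since $\arcsin z\le\pi z/2$,
$$\Delta(0,\varepsilon\mu_i)^2\le2\varepsilon=\frac1{1+v}.$$
So the box allows $\nu_i=0$ whenever $n_i(s)\le1$.

Suppose a schedule has $n_i(T)>0$ for some $i\in S\setminus S^\circ$. By continuity, there is an $s$ with
$$0<\max_{i\in S\setminus S^\circ}n_i(s)\le1 .$$
Let $i$ attain this maximum. Set the other means in $S\setminus S^\circ$ to zero, and leave all remaining means unchanged. This instance lies in the box, so its outcome lies in $C$. The support of this outcome is $U\cup\{i\}$ for some $U\subseteq S^\circ$. By closure under unions, $S^\circ\cup\{i\}$ is feasible. It is then buildable, which contradicts the maximality of $S^\circ$.

Hence the final outcome of every schedule is supported in $S^\circ$. Scaling (7) by $\varepsilon$ gives
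$$\Phi(\varepsilon\mu,v)\ge\frac{c_1T}{2+2v}.$$
With $v=HV$, Theorem 2 gives regret $\Omega(T/(V+1))$. This completes the proof of Theorem 3. ∎

### A.6 Ordinal objectives (Theorem 4)

**(a)** Let $\mathrm{OPT}_\sigma$ denote the optimum for the cone $C_\sigma$. Then
$$\max_pF(p,\mu)=\max_\sigma\,[\lambda\,\mathrm{OPT}_\sigma(\mu)+(1-\lambda)\varphi(\sigma)].$$
We may assume $T\ge K^2$. Take $V=\lfloor\sqrt T\rfloor$. By Lemma 4, some $r=\tilde O(\sqrt T)$ exceeds $\Phi$ for every instance and every cone $C_\sigma$.

Modify RampCUCB so that it chooses a pair $(\tilde\mu,\sigma)$, with $\tilde\mu\in M_t$, that maximizes $\lambda\mathrm{OPT}_\sigma(\tilde\mu)+(1-\lambda)\varphi(\sigma)$ to within $1/T$. It then uses a schedule for $C_\sigma$.

On the event of Lemma 1, the argument of A.2 gives $x(p_t,\mu)\in C_\sigma$. So the plan scores at least $\varphi(\sigma)$, and
$$\max_pF(p,\mu)-F(p_t,\mu)\le\frac1T+\lambda\big(\mathrm{OPT}_\sigma(\tilde\mu)-\mu\cdot p_t\big).$$
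This is at most the right side of (2), and the summation in A.2 is unchanged. The head start and the failure event add at most $(N+2)(V+1)$.

**(b)** Fix $\sigma$, and let $A$ be the matrix of consecutive differences of the rows of $D$ in that order. As $D$ ranges over the affine hull of the density matrices, $A$ ranges over all $(G-1)\times N$ matrices with zero row sums. A square submatrix omits at least one column, because $G-1<N$. Its entries are therefore unconstrained, and its determinant is a nonzero polynomial in $D$. So for almost every $D$, all square submatrices are nonsingular, for every $\sigma$.

For such a $D$, let $x\in C_\sigma$ have support $S\neq\emptyset$, and let $I$ index its tight rows. The submatrix $A_{I,S}$ has full rank and annihilates the nonzero vector $x_S$. So $|I|<|S|$, and its rows are independent. Choose $u\in\mathbb R^S$ with $A_{I,S}u=\mathbf 1$. For small $t>0$, the point $x+tu$ is positive on $S$ and satisfies every row strictly. Hence $S$ is solid.

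**(c)** A ranked plan has $F=\lambda\mu\cdot p+1-\lambda$. A misranked plan has a discordant pair, so its Kendall tau is at most $1-4/G^2$. Since $\lambda N\le1/G^2$ and $\lambda\le1/2$, such a plan has $F\le1-\lambda-1/G^2$. Consequently, on every instance,
$$F\text{-regret}\ \ge\ \lambda\,\mathrm{Regret}_T(\mu)+\frac1{G^2}\,\mathbb E[\text{number of misranked rounds}].$$
If a policy's worst-case $F$-regret exceeds $T/(16KG^4)$, both claims hold for it. Otherwise, by Markov's inequality, the policy is $(\lfloor T/(2G)\rfloor,\,1/(8KG))$-compliant. For $T\ge8KG$, the lower bounds of Theorem 3 and the last display then give both claims. ∎
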